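# Optimal Insertion-Only Bloom and Bloomier Filters

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bloomier filter holds up to n keys from a universe of size u, each with one of m values. It returns the right value for every stored key, and rejects any other key with probability at least 1 − ε. For m = 1 this is the task of a Bloom filter, and for ε = 1 it is retrieval. We study the expected space needed when keys arrive one at a time and are never deleted. Assume that εu/n → ∞, that ln(um) ≤ n^{1/3}, and that m ≥ 2 or ε → 0. Writing L = ln(u/n) and λ = (1 − 1/m)L/ln(mL), we show:

- The optimal space is n log₂(m(1/ε + λ)) ± o(n) bits.
- If u = n^{1+Θ(1)} and log(m/ε) = o(log n), the optimum is attained on a RAM with explicit hash functions, constant time lookups, and amortized expected constant time insertions.
- If values may be overwritten and log m = ω(log(L/ε)), the optimum grows by n log₂ e ± o(n) bits.

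## 1 Introduction

Much of the appeal of a Bloom filter [2] is that it can be filled online: a key is inserted and may then be forgotten. Bloomier filters [5] also attach a value from [m] = {1, …, m} to each key. If all keys are available at once, n log(m/ε) bits are necessary and, up to lower order terms, sufficient [4, 7, 17]. (We write log for the binary logarithm.) Pagh, Pagh and Rao [16] gave a dynamic filter using (1 + o(1))n log(1/ε) + O(n) bits, and a static Bloomier filter within O(n) bits of optimal, apart from terms depending on the word length. They asked whether a filter with efficient lookups can avoid the linear term.

For keys that arrive online, three matters have remained unsettled:

1. **The cost of values.** A new key may be indistinguishable from an old one that has a different value. For one-bit values and polynomial universes this raises the space to Θ(n log log n) bits [6, 15]. Kuszmaul, Putterman, Xu, Zhou and Zhou [12] showed that the excess over n log m is Θ(n + n log max{log n/log m, 1}), when n³ ≤ u ≤ n^{O(1)} and values can be overwritten. These bounds leave constant factors open.

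2. **Values and false positives together.** Extra bits per key help both to reject absent keys and to tell new keys from old ones. The bounds above do not say how the two costs combine.

3. **Time.** For m = 1 and ε → 0, Kuszmaul and Walzer [13] showed that n log(1/ε) + o(n) bits suffice. The constant time online filters we know of spend at least about n log e further bits [1]. With deletions this overhead is unavoidable [11].

We address all three for filters without deletions.

An *incremental Bloomier filter* starts empty and accepts up to n insertions of pairs (x, a) ∈ [u] × [m] with distinct keys. The capacity n is known in advance. A lookup of an inserted key always returns its value. A lookup of any other key returns ⊥ with probability at least 1 − ε. Lookups do not change the memory. The *space* is the expected number of bits in memory, maximized over operation sequences fixed in advance. Except in Theorem 1.2, a read-only random tape is free. Throughout, n → ∞ and

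L = ln(u/n),  W = ln(mL),  λ = (1 − 1/m)L/W.

**THEOREM 1.1.** *Let 0 < ε ≤ 1, εu/n → ∞ and ln(um) ≤ n^{1/3}. Suppose that m ≥ 2 or ε → 0. The optimal space of an incremental Bloomier filter is*

n log m + n log(1/ε + λ) ± o(n) *bits.*

The case m = 1 is due to [4, 13]. For m ≥ 2 the theorem resolves issues 1 and 2, and the two costs add inside the logarithm. The static bound is attainable online exactly when ελ → 0. When ελ → ∞, rejecting absent keys costs only o(n) bits beyond retrieval. Retrieval of one-bit values takes n log(L/ln L) ± o(n) bits.

The next theorem concerns issue 3.

**THEOREM 1.2.** *Suppose in addition that u = n^{1+Θ(1)} and log(m/ε) = o(log n). On a RAM with word length Θ(log n), after O(n) expected preprocessing time, we can maintain an incremental Bloomier filter such that:*

- *Lookups take worst case constant time.*
- *Insertions take amortized expected constant time.*
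- *The expected space is n log(m(1/ε + λ)) + o(n) bits, including hash functions, tables and working memory.*

For m = 1 this answers the question of [16] with insertions supported, for every ε → 0 with log(1/ε) = o(log n). Both ends of this range meet known lower bounds, which are stated for memory of fixed size and large universes. An excess of Ω(n) bits is needed when ε is constant [14]. It is also needed for constant time lookups when log(1/ε) = Θ(log n) [9].

Call a filter *mutable* if the value of an inserted key can be overwritten. For ε = 1 this is the problem of [12].

**THEOREM 1.3.** *Under the assumptions of Theorem 1.1 and for m ≥ 2, a mutable incremental Bloomier filter can be stored in*

n log m + n log e + n log(1/ε + L/W) + o(n) *bits.*

*If log m = ω(log(L/ε)), this is optimal to within o(n) bits.*

Section 2 gives the data structure. It builds on the fingerprints of [4], and on the idea from [12] of spending the memory reserved for future keys on extra precision, which is given back later (see also [13]). Our addition is a way to give it back continuously, at the optimal rate and without loss. Section 3 shows that no data structure can improve on this rate. Section 4 proves Theorem 1.2, and Section 5 proves Theorem 1.3.

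## 2 From fingerprints to a shrinking filter

In the proofs we measure space in nats. Put

v = ln m,  Q = 1/ε + λ,  F = ln(mQ).

The target is nF + o(n). If m ≥ 2 then mQ ≥ e^W/(2W), so

W ≤ F + O(ln F).  (2.1)

Thus F → ∞ in all cases. Choose an integer g → ∞ with g ≤ F. Replacing ε by min(ε, g/λ) increases Q by a factor of at most 1 + 1/g, so we may assume that εQ ≤ 1 + g.

Let d = ⌈F⌉. A pairwise independent hash function h gives each key a *fingerprint*, consisting of a *position* in [nd⁴] and a tag in [⌈Q⌉]. Let R = nd⁴⌈Q⌉ be the number of fingerprints. The data structure has three parts:

- A dictionary X of *exceptions*, mapping keys to values.
- A dictionary T, mapping fingerprints to values.
- A *static part*, mapping each fingerprint to a value or ⊥. Initially it returns ⊥ everywhere.

A lookup tries these in order. To insert (x, a), first look up x. If the answer is a, do nothing. If it is ⊥, add (h(x), a) to T. Otherwise add (x, a) to X.

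**Freezing.** After n₀ = n − ⌈n/√F⌉ insertions, let P be the set of fingerprints in T. We move P to the static part and empty T. With q = ⌊1/ε⌋, the static part consists of:

- A function ρ from fingerprints to [m] × [q], such that ρ(c) = (a, 1) whenever c ∈ P has value a.
- A stack of *layers*, each a set of positions that includes all positions occurring in P.

It returns a for a fingerprint c if ρ(c) = (a, 1) and the position of c is in every layer. Otherwise it returns ⊥.

The tape lists independent random functions, and we store the index of the first one that can serve as ρ. For each layer it separately lists random sets, containing each position independently with probability e^{−1/g}. Again we store the first suitable index.

The indices are geometrically distributed. In a self-delimiting code, ρ costs at most |P| ln(mq) + O(ln n) in expectation, and a layer costs at most |P|/g + O(ln n). The selection does not affect the distribution of ρ outside P, or of a layer outside the positions of P.

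**Shrinking.** Define

β(s) = 1/(Qe^s − λ),  s_t = min{F(n − t)/n, ln F},  β_t = β(s_t).

After t ≥ n₀ insertions we keep J_t = ⌈g ln(1/(qβ_t))⌉ + 1 layers. The sequence β_t is nondecreasing and lies between 1/(QF) and ε. Hence layers are only ever discarded. Since q ≥ Q/(2 + 2g), there are O(g ln F) of them.

**Correctness.** Freezing, discarding a layer, and adding to T change only answers that were ⊥. Adding to X changes only the answer for the new key. So every inserted key keeps its value.

Fix a key x that is not among the first t. It shares its fingerprint with one of them with probability at most n/R ≤ ε. Before freezing, this is the only way for x to be accepted. Afterwards, the probability that h(x) ∉ P and the static part accepts x is at most

(e^{−J_t/g} + d^{−4})/q ≤ β_t(e^{−1/g} + O(g/F³)).  (2.2)

The term d^{−4} accounts for x having a position that occurs in P. We have n/R ≤ β_t/F³ and 1 − e^{−1/g} ≥ 1/(2g). Therefore x is accepted with probability at most β_t ≤ ε.

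Outside P the value supplied by ρ is uniform. So if x is inserted next, it becomes an exception with probability at most (1 − 1/m)β_t + n/R.

**Space for exceptions.** For m = 1 there are no exceptions, so let m ≥ 2. A set of k keys costs k ln(eu/k) + O(ln n). This is concave in k, and 𝔼|X| ≤ n − n₀ + n²/R = o(n). Hence the keys in X cost L·𝔼|X| + o(n) in expectation.

By (2.1), L = O(QF), so the terms n/R contribute o(n) in total. The steps with s_i = ln F also contribute o(n), since there are o(n) of them and Lβ(ln F) = O(1). For the other steps we use

λ ∫_s^∞ β(z) dz = ln(Qe^s β(s)) ≤ ln(εQ) ≤ ln(1 + g).

As β is decreasing, the sum of β_i over these steps i < t is at most (n/F)∫_{s_t}^∞ β. Using (1 − 1/m)L = λW and (2.1), the keys in X at time t ≥ n₀ cost at most

n ln(Qβ_t) + ns_t + o(n).  (2.3)

This also holds for m = 1, where Qe^s β(s) = 1.

**Total space.** Each inserted key accounts for at most one stored value. Before freezing, the expected space is at most n₀(F + O(ln F)) + o(n) ≤ nF + o(n). Afterwards, up to o(n):

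- The values cost tv.
- The rest of the static part costs n₀(ln q + J_t/g) ≤ n₀ ln(1/β_t) + 2n/g.
- The at most t − n₀ fingerprints in T cost (t − n₀) ln Q.

Adding (2.3) gives

tF + (n − n₀) ln(Qβ_t) + ns_t + o(n) ≤ nF + o(n),

because Qβ_t ≤ 1 + g and ns_t ≤ (n − t)F. This proves the upper bound in Theorem 1.1.

## 3 From stable answers to a lower bound

The lower bounds in [12, 15] rest on a dilemma. A filter that knows little about its keys must preserve its answers on a large set. A new key in that set, with a different value, must then be recorded almost exactly. We put a sharp price on each alternative, at each of the last insertions.

Consider a filter using B bits of expected space. We may assume that B ≤ n log(mQ) + 2n. Its memory has entropy at most B ln 2 + O(ln B). Write this bound as n(v + r). Our goal is r ≥ ln Q − o(1).

All entropies and conditional distributions below are also conditioned on the tape. Let μ be the uniform distribution on [u], and let D denote relative entropy.

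**The input.** Let y_i = (x_i, a_i) for i = 1, …, n, with uniformly random distinct keys and independent uniform values. Put n₁ = n − ⌊n/√W⌋. The *early* pairs y_1, …, y_{n₁} are inserted in an independent, uniformly random order σ. The remaining *late* pairs follow in order of index.

For n₁ ≤ t ≤ n, let M_t be the memory after t insertions, and let f_t(z) be its answer on z. The joint distribution of M_t and the early pairs is invariant under permuting those pairs. All o(·) terms below are uniform in t.

**What the memory knows.** Fix t and let Z = y_{>t}. The past and the future are related only through the distinctness of keys, and M_t is a function of the past. Therefore

I(y_{≤t}, σ; Z | M_t) ≤ I(y_{≤t}, σ; Z) ≤ n ln(u/(u − n)) ≤ 2n²/u.  (3.1)

By the chain rule there is an index j = j(t) ≤ ⌈n/L²⌉ with

I(y_j; Z | M_t, y_{<j}) ≤ 2L²n/u.  (3.2)

(Conditioning on a few variables to remove correlation is a standard device, see e.g. [18].) Let p be the conditional distribution of x_j given (M_t, y_{<j}). For j ≤ i ≤ t, define π_i as follows. If i is early, then π_i = p. If i is late, then π_i is the conditional distribution of x_i given (M_t, y_{<i}, σ).

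For early i ≥ j, also let p_i be the conditional distribution of x_i given (M_t, y_{<i}). By symmetry, its conditional mean given (M_t, y_{<j}) is p. Hence

𝔼D(p_i‖μ) = 𝔼D(p_i‖p) + 𝔼D(p‖μ).

Put Ξ_t = Σ_{i=j}^{n₁} 𝔼D(p_i‖p), which is nonnegative.

Expand I(M_t; y_{≤t}, σ) by the chain rule, revealing the early pairs, then σ, then the late pairs. Each value contributes v, since a_i = f_t(x_i). Each key contributes the expected relative entropy of its conditional distribution from μ, less at most 2n/u. So

n(v + r) ≥ tv + Σ_{i=j}^t 𝔼D(π_i‖μ) + Ξ_t − o(n).  (3.3)

**Answers that cannot change.** Let θ = L^{−2}. Define the *candidates* at time t by

C_t = {z : (1/n) Σ_{i=j}^t π_i(z) ≥ θ/u}.

This set is determined by (y_{≤t}, σ), and f_t ≠ ⊥ on it. For t′ > t, let Δ_{t,t′} = {z : f_t(z) ≠ f_{t′}(z)}.

**LEMMA 3.1.** 𝔼μ(C_t ∩ Δ_{t,t′}) ≤ 4L⁴e^{−L}.

*Proof.* The set Δ = Δ_{t,t′} is determined by (M_t, Z), and contains none of the first t keys. Let π be the distribution of one of these keys given some information K that includes M_t. Let π′ be its distribution given (K, Z). Then π′(Δ) = 0, so

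D(π′‖π) ≥ −ln(1 − π(Δ)) ≥ π(Δ).

Thus 𝔼π(Δ) is at most the mutual information between the key and Z, given K.

By (3.2), 𝔼p(Δ) ≤ 2L²n/u. By (3.1) and the chain rule, the sum of 𝔼π_i(Δ) over late i is at most 2n²/u. So (1/n)Σ_i 𝔼π_i(Δ) ≤ 4L²n/u. Dividing by θ gives the claim. ∎

**LEMMA 3.2.** *If Ξ_t ≥ κn − o(n) for all t, with κ a constant, then r ≥ κ + ln Q − o(1).*

*Proof.* At time n, every π_i is supported on {z : f_n(z) ≠ ⊥}. This set has expected measure at most ε + n/u = (1 + o(1))ε. Jensen's inequality and (3.3) give r ≥ κ + ln(1/ε) − o(1), where we use j ln(1/ε) ≤ jL = o(n). This suffices if m = 1 or ε < √W/L, since then ελ → 0. Assume therefore that m ≥ 2 and ε ≥ √W/L.

Put b_t = 𝔼μ(C_t) + 1/L and Γ = e^L/L⁶. Fix t. For late i ≤ t let V_i = C_{i−1} ∩ Δ_{i−1,t}, and for early i let V_i = ∅.

For late i, the set V_i is determined by (M_t, y_{<i}, σ). It contains x_i exactly when x_i ∈ C_{i−1} and a_i ≠ f_{i−1}(x_i). Hence

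𝔼π_i(V_i) = Pr[x_i ∈ V_i] ≥ (1 − 1/m)(b_{i−1} − 1/L − n/u).  (3.4)

For any distribution π and positive function φ, the variational inequality for relative entropy gives

D(π‖μ) ≥ Σ_z π(z) ln φ(z) − Σ_z μ(z)φ(z) + 1.

For each outcome of the input and the tape, apply this to π_i with

φ_i = (θ + 1_{C_t}/b_t)(1 + Γ·1_{V_i}).

By Lemma 3.1, the expected μ-average of φ_i is at most θ + 1 + (θ + L)Γ·4L⁴e^{−L} = 1 + o(1). Moreover,

ln φ_i(z) ≥ ln(1/b_t) − 3 ln L·1[z ∉ C_t] + ln Γ·1[z ∈ V_i].

The distributions π_i have total mass at most θn outside C_t, so the middle term costs o(n) in all. The terms 1/L and n/u in (3.4) also cost o(n), as there are only o(n) late keys. Finally, j·|ln b_t| = o(n).

Write Λ = (1 − 1/m) ln Γ and Φ_t = (Λ/n) Σ_{n₁≤i<t} b_i. Then (3.3) becomes

v + r ≥ (t/n)(v + ln(1/b_t)) + Φ_t + κ − o(1).

Since v + ln(1/b_t) ≤ W, it follows that

b_t e^{−Φ_t} ≥ (1 − o(1)) e^{κ−r} e^{−W(n−t)/n}.  (3.5)

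The increments of Φ are O(L/n) = o(1), so

e^{−Φ_t} − e^{−Φ_{t+1}} ≥ (1 − o(1))(Λ/n) b_t e^{−Φ_t}.

Sum this over n₁ ≤ t < n and apply (3.5). The resulting geometric series has sum (1 − o(1))n/W, and Λ/W = (1 − o(1))λ. We obtain

1 − e^{−Φ_n} ≥ (1 − o(1)) e^{κ−r} λ.

On the other hand, b_n ≤ ε + n/u + 1/L = (1 + o(1))ε. So (3.5) at t = n gives

e^{−Φ_n} ≥ (1 − o(1)) e^{κ−r}/ε.

Adding the last two inequalities yields 1 ≥ (1 − o(1))e^{κ−r}Q. ∎

Taking κ = 0 completes the proof of Theorem 1.1.

## 4 A constant time variant

We now implement Section 2 under the assumptions of Theorem 1.2, so that L = Θ(log n) and F = o(log n). Let w be the word length. We use four known tools.

- An array of at least w^{10} codewords from a fixed prefix code, each of O(w) bits, supports reads and replacements in worst case constant time. Its size is 1 + O(log w/w) times their total length, plus a table of 2^{cw} bits for any fixed c > 0 [3, Theorem 3.1].
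- A dynamic dictionary of k keys with values takes (1 + o(1))(log C(u, k) + k⌈log m⌉) bits, with constant time lookups and amortized expected constant time updates [19].
- A minimal perfect hash function for k keys from a polynomial universe takes O(k + w) bits and is evaluated in constant time. It is built in O(k + w) expected time and words [8].
- A collection of k extendable arrays, each of at most ℓ bits, can share one memory with constant time access and O(k√(ℓw) + kw) extra bits [3, Lemma 2.1]. We use this to hold all components.

For h we take a random polynomial of degree 16 modulo a sufficiently large prime n^{O(1)}, reduced to the range of fingerprints. Its values are 17-wise independent and uniform up to a factor 1 ± 1/n. Errors of this size are absorbed by the slack in (2.2).

Let B = ⌈√(log n/F)⌉. Then B → ∞ and BF = o(log n). Functions of o(log n) bits will be evaluated by tables of size n^{o(1)}.

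**The dictionary X.** We use [19]. By (2.3), its overhead is o(1)·n(1 + ln(1 + g)). We let g ≤ log log n grow so slowly that this is o(n).

**The dictionary T.** Let N be n₀ before freezing and n − n₀ afterwards. Order fingerprints by position and then by tag, and divide them into ⌈NF^{1/4}⌉ nearly equal intervals, called buckets. A bucket holds up to B entries, each an offset and a value, written as one codeword. We keep the codewords in an array, and keep a bitmap of the nonempty buckets.

A key that finds its bucket full goes to X. Counting 8-tuples of other keys in its bucket shows that this has probability O((F^{−1/4}/B)⁸) = O(log^{−2} n). These keys cost o(n) in expectation.

With k entries, T takes k(F + O(ln F)) + O(NF^{1/4}) space. Here we use F log w/w = O(ln F). Before freezing, the overhead fits in the n√F nats not yet needed. Afterwards it is o(n). The empty array is set up in O(n) time by building a piece with about √n entries and copying it.

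**The function ρ.** Divide the fingerprints into blocks of Bd⁴ consecutive positions. All blocks share one stored list of B(mq)^{2B} random functions on offsets, which has size n^{o(1)}.

A block with k elements of P is *light* if k ≤ 2B and one of the first B(mq)^k functions is correct on it. For a light block we store the first such index, in ⌈log(B(mq)^k)⌉ bits. Every block also has an O(log B)-bit descriptor, which gives k or says that the block is heavy.

The indices are concatenated. To find one, we keep an absolute pointer every log² n blocks and a relative pointer every √(log n) blocks. The remaining lengths are summed by a table lookup on descriptors. The total overhead is o(n).

By Chebyshev's inequality, an expected O(n/B + ne^{−B}) = o(n) elements of P lie in heavy blocks. For these we use the method of [16, Section 6.2]. Divide the blocks into log² n segments, and build a minimal perfect hash function for the heavy elements of each. The slot of c holds ρ(c) + ψ(c) modulo mq, where ψ is a separate pairwise independent hash function. A lookup subtracts the ψ-value of the queried fingerprint. This wastes O(1) bits per heavy element.

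In both kinds of block, ρ(c) is uniform for c ∉ P, up to a factor 1 ± 1/n.

**The layers.** Divide the positions into groups of d⁴⌈√(log n)⌉. Each group selects its own index for each layer. The groups share, for each layer, a list of 2^{⌈(log n)^{0.6}⌉} random sets of offsets.

A group accepts every position if it receives more than 2⌈√(log n)⌉ keys, or if some list has no suitable set. By the 16th moment inequality, the first event has probability O(log^{−4} n) for the group of a given key. The second is far less likely. So this at most doubles the term d^{−4} in (2.2), which is harmless.

There are O((log log n)²) layers. The self-delimiting indices of a group therefore form one codeword of o(log n) bits. They can be found, tested and truncated by table lookup. Each index wastes O(log log n) bits in expectation, for a total of o(n). Discarding a layer takes one pass over the O(n/√(log n)) groups, so all passes together take o(n) time.

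**Freezing in place.** Using the bitmap, we empty the buckets of T in order, and write blocks and groups as they are completed. An entry costs at most F + O(ln F) both before and after it is moved, so the expected space stays within nF + o(n). The perfect hash functions are built one segment at a time, using o(n) bits of expected working memory. The whole step takes O(n) expected time, which we charge to the preceding insertions.

A lookup makes a constant number of accesses to each component. This proves Theorem 1.2.

## 5 On mutable values

**5.1 The upper bound.** Run the construction of Section 2 with L/W in place of λ, and make two changes.

First, every new key whose lookup is not ⊥ becomes an exception. Each stored value then belongs to exactly one key. The factor 1 − 1/m disappears from the exception probability, as the new λ requires.

Second, ρ keeps only its component in [q]. The values of P go in an array indexed by a minimal perfect hash function for P. A random function into [|P|] is injective on P with probability at least e^{−|P|}. The index of the first one on the tape therefore costs at most n + o(n) nats in expectation.

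An overwrite changes the entry that a lookup of the key would read. The space is as claimed in Theorem 1.3.

**5.2 The lower bound.** Hu, Kuszmaul, Liang and Zhou [10] proved that overwriting large values on a fixed key set costs n log e bits. Their idea is that a structure which did better could hold more values than it has room for. We use this idea to show that the cost adds to that of Section 3.

**LEMMA 5.1.** *For a mutable filter with v = ω(ln(L/ε)), we have Ξ_t ≥ n − o(n) for all t.*

*Proof.* Recall that r ≤ ln Q + O(1), which is now o(v). Fix t and an early index i ≥ j. Let G be the support of p_i, so that D(p_i‖p) ≥ ln(1/p(G)). We will show that

𝔼p(G) ≤ 1 − i/n + o(1).  (5.1)

Starting from M_t, overwrite the values of x_1, …, x_{i−1} with fresh uniform values a′. Call the resulting memory M′. For each z ∈ G, some input with the same (M_t, y_{<i}) has x_i = z. On that input the overwrites are legal and produce the same M′. Hence M′ answers f_t(z) for every z ∈ G.

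Let N = n₁ − j + 1 = n − o(n). Draw a second copy of (y_j, …, y_{n₁}) from its conditional distribution given (M_t, y_{<j}), conditionally independently of everything else. Denote its keys by x̃ and its values by ã. Then ã_l = f_t(x̃_l), and each x̃_l has conditional distribution p. So the set A = {l : x̃_l ∈ G} satisfies 𝔼|A| = N·𝔼p(G).

Put x* = (x_j, …, x_{i−1}) and K = (y_{<j}, x*, x̃). Given K, we can recover a′ and ã from M′, A, and the values ã_l with l ∉ A. Thus

H(a′, ã | K) ≤ n(v + r) + n + (N − 𝔼|A|)v.

In the other direction, a′ is independent of (ã, K), and H(ã | y_{<j}, x̃) = Nv. By data processing,

I(ã; x* | y_{<j}, x̃) ≤ I(M_t; x_j, …, x_{n₁} | y_{<j}) ≤ n(v + r) − Nv.

The last step holds because M_t determines N uniform values once these keys are given. Therefore

H(a′, ã | K) ≥ (i − 1)v + 2Nv − n(v + r).

Comparing the two bounds and dividing by v gives 𝔼|A| ≤ n − i + o(n), which is (5.1). By Jensen's inequality,

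Ξ_t ≥ −Σ_{i=j}^{n₁} ln(1 − i/n + o(1)) = n − o(n). ∎

Lemma 3.2 now applies with κ = 1. Since m → ∞, we have λ = (1 − o(1))L/W, and Theorem 1.3 follows.

## 6 Conclusion

Under the assumptions of Theorem 1.1, building a Bloomier filter online replaces 1/ε by 1/ε + λ in the static space bound. For u = n^{1+Θ(1)} and log(m/ε) = o(log n), constant time operations cost only o(n) further bits.

Three cases remain open. We do not determine the optimal space for m = 1 and constant ε. For mutable filters with short values, Theorems 1.1 and 1.3 leave a gap of at most n log(2e) + o(n) bits. Finally, when log(m/ε) = Θ(log n), the results of [9] indicate a linear price for constant time lookups, and we do not know its exact size.
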